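# Predicted Improvements Determine Generic Nonlinear Polynomial Programs, Except on Conics

Claude

*Autonomous unpublished manuscript*

*Convergence depth control (CDC) stops an interior point method by watching a few scalars in place of the Karush-Kuhn-Tucker residual. At exact solutions of the barrier problems, only the barrier parameter and the predicted or achieved change in the objective remain. This work asks how much of the model these numbers retain. For nonlinear polynomial programs with generic coefficients, they determine the model up to scaling, ordering and rewriting, unless the equality constraints define a conic. In that case uniqueness fails on an open set. Outside it, let N be the number of essential coefficients. Then N + 1 exact predicted improvements at generic barrier parameters identify the program among all programs with the same size and degree bounds, and N − 1 do not. A version for inexact iterates of sufficiently high accuracy is also proved.*

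*Keywords: convergence depth control, interior point methods, polynomial optimization, central curve, identifiability*

## Introduction

A termination test has to judge a large computation from a small amount of information. The CDC strategy of Wang et al. [1], adapted to interior point methods by Chen et al. [2], uses very little. It monitors the constraint violation, the barrier parameter, and the predicted and achieved improvements of the objective. When the barrier problems are solved exactly, the violation vanishes, and what is left is one scalar function of the barrier parameter.

It is natural to ask how much has been discarded. Could two different models produce the same record? How many entries of the record fix the improvement that is still to come?

Information can certainly be lost. The fourth section gives two convex quadratic programs, one over a square and one over a triangle, with identical records. We show that such coincidences are exceptional. For almost every nonlinear polynomial program whose constraints do not define a conic, the record determines the objective, the constraints and every coordinate of the central path, up to changes that the barrier problem cannot detect.

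Earlier work goes from the model to its path. Fiacco and McCormick [3] developed the local theory of barrier trajectories. Bayer and Lagarias [4] observed that the central path of a linear program lies on an algebraic curve. De Loera, Sturmfels and Vinzant [5] found its ideal, degree and genus and described how it passes through all vertices of the constraint arrangement. Hoşten, Shankar and Torres [6] computed degrees for generic quadratic and semidefinite programs, and Nie and Ranestad [7] counted the stationary points of generic polynomial programs by determinantal methods. Catteau et al. [8] showed that different problems can share a central path. We borrow the global view of the curve and the notion of genericity from [5], and the determinantal description from [7]. The idea that one measurement more than the number of parameters identifies a generic object is known in other settings [9]. We know of no earlier theorem that recovers a nonlinear program from objective values alone.

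In this article, we prove three results for nonlinear polynomial programs with generic coefficients, outside the conic case. The objective along an arc of the central path determines the program among generic programs of all sizes and degrees (Theorem 1). Among all programs of the given size and degree bounds, N + 1 predicted improvements at generic barrier parameters suffice and N − 1 do not, where N is explicit (Theorem 2). Exact solves can be replaced by sufficiently accurate ones along any sequence approaching a regular solution (Theorem 3). The second section fixes the notation. The third section defines the record and proves the theorems. The fourth section gives examples, including the failure on conics, and the last section concludes.

## Interior Point Methods

### Solving the barrier problem

Consider the program $P$:

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0. \tag{1}$$

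Here $x\in\mathbb R^n$, $c=(c_1,\dots,c_m)$ and $0\le m<n$. The functions $f,c_1,\dots,c_m$ are polynomials of degrees at most $k_0,k_1,\dots,k_m$, with all $k_l\ge1$. The list $(n;k_0;k_1,\dots,k_m)$ is the *format* of $P$. We write

$$d=n-m,\qquad \kappa=k_1\cdots k_m,$$

with $\kappa=1$ when $m=0$. The vector of all $r$ coefficients is denoted by $a$.

The stationary points of $f-\mu\sum_i\ln x_i$ on $c=0$ satisfy

$$\nabla f+\nabla c\,\lambda-v=0,\qquad c=0,\qquad x_iv_i=\mu\quad(i=1,\dots,n). \tag{2}$$

The *Newton matrix* is the Jacobian of (2) with respect to $(x,\lambda,v)$. A *center* is a solution with $\mu>0$, $x>0$ and nonsingular Newton matrix. An analytic path $x(\mu)$ of centers passes through each center, and we put $F(\mu)=f(x(\mu))$. No convexity is assumed.

### Reducing the barrier parameter

Suppose that the parameter is changed from $\mu$ to $\mu^+$ at a center. The Newton equations are then the derivative of (2) with respect to $\mu$, multiplied by $\mu^+-\mu$. The primal direction is therefore $\Delta x=(\mu^+-\mu)x'(\mu)$, and

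$$\varphi:=\frac{\nabla f^T\Delta x}{\mu^+-\mu}=F'(\mu). \tag{3}$$

Let $H$ be the Hessian of the Lagrangian plus $\operatorname{diag}(v_i/x_i)$. Differentiating (2) gives $\varphi=\mu\,x'^THx'$ and $\nabla c^Tx'=0$. Hence $\varphi\ge0$ whenever the reduced Hessian is positive definite, as is assumed in [2].

## CDC Record and Related Property

### CDC record

In [2], the convergence depth is computed from the constraint violation, $|\nabla f^T\Delta x|$ and $\mu$. The degree of progress is computed from $\mu$ and the changes in the violation and in $f$. At centers, these inputs reduce to $\mu$, to $|\varphi|$, and to differences of $F$. We call $\varphi$ the *normalized predicted improvement*, and a list of pairs $(\mu_j,\varphi_j)$ a *record*. Under the positivity assumption just mentioned, the absolute value loses nothing.

Some changes of the model are invisible in any record. Homogenize $f$ to degree $k_0$ and $c_l$ to degree $k_l$ with a variable $x_0$. Let $(c)$ be the ideal generated by the homogenized constraints, and $(c)_k$ its part of degree $k$. We call $\tilde P$ *equivalent* to $P$ if, after a permutation and a positive rescaling of the variables,

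$$(\tilde c)=(c),\qquad \tilde f-f\in \mathbb C\,x_0^{k_0}+(c)_{k_0}. \tag{4}$$

Thus one may rename and rescale variables, recombine constraints, and add constants or multiples of constraints to the objective. Each operation changes the barrier function on the feasible set only by a constant, so it preserves $F'$.

### Properties of the record

**Assumptions A.**

(A1) $P$ is *generic*: its $r$ coefficients are algebraically independent over $\mathbb Q$.

(A2) The format is nonlinear: $k_0\kappa\ge2$.

(A3) The constraints do not define a conic: $(d,\kappa)\ne(1,2)$.

Assumption (A1) holds for almost every $a$. A property that fails only on a proper algebraic set defined over $\mathbb Q$ holds for every generic program. Any two generic programs of one format are related by a field automorphism of $\mathbb C$.

The proofs also use complex programs. For these, a center is a solution of (2) with $\mu\ne0$ and nonsingular Newton matrix, and the scale factors of an equivalence are nonzero complex numbers. All lemmas, and Theorem 1, hold in this setting.

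Let $X\subset\mathbb P^n$ be defined by $(c)$. Points with $x_0\neq0$ are called *finite*. Put $e=(1,\dots,1)$, $\vartheta_i=x_i\,\partial/\partial x_i$ and $\vartheta=(\vartheta_1,\dots,\vartheta_n)$. Let $I$ be the ideal generated by $(c)$ and the minors of order $m+2$ of the matrix with rows

$$e,\quad\vartheta f,\quad\vartheta c_1,\ \dots,\ \vartheta c_m. \tag{5}$$

There are no such minors when $d=1$. Let $C\subset\mathbb P^n$ be the scheme defined by $I$, and let $D=C\cap\{x_0=0\}$. As functions on $C$, the symbols $x_i$ and $F$ mean $x_i/x_0$ and $f/x_0^{k_0}$.

Under (A1), Bertini's theorem shows that $c_1,\dots,c_m$ meet transversally on every coordinate subspace, and that $f,c_1,\dots,c_m$ do too. By Euler's relation, the component $x_0\,\partial/\partial x_0$ is redundant for forms vanishing at the point considered. This gives the following property.

(T) The vectors $\vartheta c_l$ are independent at every point of $X$. At points of $X$ where $f=0$, the vector $\vartheta f$ is independent of them.

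Transversality also shows that at most $d$ of $x_1,\dots,x_n$ vanish at a point of $X$. Each choice of $d$ of them gives exactly $\kappa$ points, all finite. These $\kappa\binom nd$ points are the *vertices*, and they lie on $C$. For $S\subset\{1,\dots,n\}$, the *stratum* of $S$ consists of the finite points of $X$ whose zero coordinates are exactly those in $S$.

**Lemma 1.** *Under (A1), $C$ is a smooth curve containing all centers, and $\mu$ is a rational function on it.*

*(a) At each point of $D$, every $x_i$ has a simple pole and $F$ has a pole of order $k_0$. These functions have no other poles.*

*(b) The zeros of $\mu$ are the stationary points of $f$ on the strata. They are simple, and the Newton matrix is nonsingular there. On the stratum of $S$, each $x_i$ with $i\in S$ has a simple zero at such a point. The $x_i$ have no other zeros.*

*Proof.* We use generic smoothness [10, III.10.7] in the following form. If a system has surjective derivative with respect to the coefficients at all its solutions, then for generic coefficients it has surjective derivative with respect to the unknowns.

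Where $e$ is not in the span of the $\vartheta c_l$, property (T) identifies $C$, in an affine chart, with the solution scheme of

$$c=0,\qquad \vartheta f+\sum_l\lambda_l\,\vartheta c_l=\nu e. \tag{6}$$

In the chart $x_0=1$, this is (2) with $v$ eliminated and $\nu=\mu$. We consider four kinds of points.

*Points with $e=\sum_l\lambda_l\vartheta c_l$.* All of $x_1,\dots,x_n$ are nonzero. Summing the components gives $n=-x_0\sum_l\lambda_l\,\partial c_l/\partial x_0$, so the point is finite. Consider the square system $c=0$, $\sum_l\lambda_l\vartheta c_l=e$. Its derivative with respect to the constant and linear coefficients of $c$ is surjective, so its solutions are nonsingular and finite in number. They do not depend on $f$, so a generic $\vartheta f$ is outside the span of the $\vartheta c_l$ at each of them. Locally $C$ is then given by $c=0$ and $t\,\vartheta f+\sum_l\lambda_l\vartheta c_l=e$, and $t=1/\mu$ is a local coordinate. At all remaining points, (6) applies.

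*Finite points with all $x_i\ne0$.* The derivative of (6) with respect to the linear coefficients of $f$ and the constant terms of $c$ is surjective. Hence $C$ is smooth of dimension one there.

*Finite points with $\mu=0$.* These include all finite points with a zero coordinate, by (6). On the stratum of $S$, system (6) says that $x$ is stationary for $f$. Varying the same coefficients shows that this stationary point is nondegenerate. The pair $(x,\lambda)$ is then algebraic over the coefficients that survive the restriction to $x_S=0$. For $i\in S$, the coefficient of $x_i$ in $f$ is not among them, so

$$v_i=\partial_if+\sum_l\lambda_l\partial_ic_l\ne0.$$

The Jacobian of (6) in $(x,\lambda)$ is therefore block triangular and nonsingular. Thus $\mu$ is a local coordinate, and $x_i=\mu/v_i$ has a simple zero for $i\in S$.

*Points with $x_0=0$.* Summing the components of (6) gives $k_0f=n\nu$. If $\nu=0$, this contradicts (T). Hence $\nu$, $f$ and $x_1,\dots,x_n$ are all nonzero. In the chart $x_1=1$, system (6) with $x_0=0$ is square. Its derivative with respect to the coefficients of $x_i^{k_0}$ in $f$ and of $x_1^{k_l}$ in $c_l$ is surjective, so its solutions are nonsingular. Thus $x_0$ is a local coordinate on $C$, which proves (a). The function $\mu=\nu/x_0^{k_0}$ has a pole there, which completes (b). ■

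**Lemma 2.** *Under (A1), the following hold.*

*(a) The ideal $I$ is prime. Every rational function on $C$ whose only poles are at most simple poles on $D$ is an affine function of $x$.*

*(b) The values of $F$ at the zeros of $\mu$ are distinct, and $\mu$ and $F$ generate the function field of $C$.*

*Proof.* (a) In a Cohen-Macaulay ring, if the maximal minors of a $p\times q$ matrix generate an ideal of codimension $q-p+1$, then the quotient is Cohen-Macaulay [11, Theorem 18.18]. The ring $\mathbb C[x_0,\dots,x_n]/(c)$ is Cohen-Macaulay of dimension $d+1$. By Lemma 1, the minors of (5) have codimension $d-1=n-(m+2)+1$ in it. Hence

$$R=\mathbb C[x_0,\dots,x_n]/I$$

is Cohen-Macaulay of dimension two. When $d=1$, this holds directly.

Since $C$ is smooth, $R$ is regular away from the origin, so it is normal by Serre's criterion. A normal graded ring with $R_0=\mathbb C$ is a domain. Normality also gives $R_1=H^0(C,\mathcal O(1))$ [10, Exercise II.5.14], which is the second assertion.

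(b) A zero $p$ of $\mu$ has coordinates algebraic over $\mathbb Q(a)$. Let $\partial$ be differentiation with respect to the coefficient of $x_i$ in $f$, extended to the algebraic closure of $\mathbb Q(a)$. We have $\nabla c^T\partial p=0$. Also $v^T\partial p=0$, because $v_j\ne0$ implies $p_j=0$. By (2),

$$\partial\bigl(f(p)\bigr)=p_i+\nabla f^T\partial p=p_i .$$

So $f(p)=f(q)$ implies $p=q$. The zeros of $\mu$ are simple, and therefore $F$ separates the points of every fiber of $\mu$ near zero. The degree of $F$ over $\mathbb C(\mu)$ thus equals the degree of the function field over $\mathbb C(\mu)$. ■

Lemma 2 will recover the affine space containing the path. The next two lemmas locate the bounds inside that space. Let $\mathbb K$ be the algebraic closure of the field generated by the coefficients of $c$. All vertices have coordinates in $\mathbb K$.

**Lemma 3.** *Suppose (A1) and (A2) hold, $m\ge1$ and $d\ge2$. Fix an index $i$.*

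*(a) An affine function that vanishes at all vertices with $x_i=0$ is a constant multiple of $x_i$ on $X$.*

*(b) There is a point of $C$ in the stratum of $\{i\}$.*

*(c) An affine function with coefficients in $\mathbb K$ that vanishes at one such point is a constant multiple of $x_i$ on $X$.*

*Proof.* For $J\subset\{1,\dots,n\}$ with $|J|\ge m$, let $X_J$ be the part of $X$ where $x_j=0$ for $j\in\{1,\dots,n\}\setminus J$. It is a smooth complete intersection of degree $\kappa$ and dimension $|J|-m$. When $|J|>m$, its defining ideal is prime [10, Exercise II.8.4]. Put $Y=X\cap\{x_i=0\}$. An affine function vanishing on $Y$ is thus a multiple of $x_i$ on $X$.

(a) Let $h$ be the function. We show by induction on $|J|$ that $h$ vanishes on $X_J$ whenever $i\notin J$. For $|J|=m$ this is the hypothesis. For $|J|>m$, the set $J$ has at least two elements. So $h$ vanishes on two coordinate hyperplane sections of $X_J$, each of degree $\kappa$, with no common component. By Bézout's theorem, $h$ vanishes on $X_J$. The last step gives $h=0$ on $Y$.

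(b) Let $x^*$ have $i$th coordinate zero and all other coordinates one. Choose affine constraints vanishing at $x^*$ whose gradients are independent on $\{x_i=0\}$. Choose a linear objective with $\nabla f+\sum_l\nabla c_l=0$. By (A2), we may add $\frac12\|x-x^*\|^2$ to one of these polynomials without leaving the format. Then $x^*$ is a nondegenerate stationary point on its stratum, and it persists for all nearby coefficients. The existence of such a point is a constructible condition over $\mathbb Q$. It holds on an open set, so it holds for every generic program.

(c) Let $q$ be the point. It is stationary for $f$ on $Y$, which has dimension $d-1$. Hence the coefficients of $f$ satisfy $d-1$ independent linear equations over $\mathbb K(q)$. They are algebraically independent over $\mathbb K$, so $\mathbb K(q)$ has transcendence degree at least $d-1$ over $\mathbb K$. Thus $q$ lies on no proper subvariety of $Y$ defined over $\mathbb K$, and the function vanishes on all of $Y$. ■

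**Lemma 4.** *Suppose (A1) holds, $m\ge1$, $d=1$ and $\kappa\ne2$. Let $y$ be a rational function on $C$ with pole divisor $D$ whose zeros are simple and are all vertices. Then $y$ is a constant multiple of some $x_i$.*

*Proof.* Here $C=X$. The function $y$ has $\kappa$ zeros, and so does each $x_i$. Let $Z_i$ be the zero set of $x_i$. If the zero set of $y$ is some $Z_i$, we are done. Otherwise some $Z_i$ contains points $p,q$ with $y(p)=0\neq y(q)$. In particular $\kappa\ge3$.

It suffices to exclude this for one generic $c$. Start with a generic curve in coordinates $z$. Introduce new coordinates $x_j=\ell_j(z)$, where the affine functions $\ell_j$ have further algebraically independent coefficients. The equations in $x$ are again generic.

Let $\mathbb K_i$ be the algebraic closure of the field generated by the coefficients of the original curve and of the $\ell_j$ with $j\ne i$. Then $Z_i$ is a generic hyperplane section over $\mathbb K_i$. The Galois group of a generic hyperplane section of an irreducible curve in characteristic zero is the full symmetric group [12, Chapter III, §1; 13]. Hence some automorphism $\sigma$ of $\mathbb C$ fixes $\mathbb K_i$, exchanges $p$ and $q$, and fixes the rest of $Z_i$. It also fixes $D$ and the other $Z_j$, all in the coordinates $z$.

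The function $y^\sigma/y$ has divisor $q-p$, so $X$ has genus zero. But adjunction gives

$$2\operatorname{genus}(X)-2=\kappa\Bigl(\sum_{l=1}^m(k_l-1)-2\Bigr)\ge0$$

when $\kappa\ge3$. This is a contradiction. ■

**Theorem 1.** *Suppose $P$ satisfies Assumptions A, and let $\tilde P$ be a generic program of any format. Suppose they have paths of centers on which $F'=\tilde F'$ near some value of $\mu$. Then $\tilde P$ is equivalent to $P$, by an equivalence that carries one path to the other.*

*Proof.* Denote the variables of $\tilde P$ by $y$. We have $\tilde F=F+\gamma$ for a constant $\gamma$. Restriction to the paths embeds both function fields in the field of meromorphic germs in $\mu$. By Lemma 2(b), both images equal $\mathbb C(\mu,F)$. We may therefore identify the two smooth projective curves, together with $\mu$ and the two paths.

The poles of $F$ give $D=\tilde D$ and $k_0=\tilde k_0$. By Lemmas 1(a) and 2(a), each $y_j$ is an affine function of $x$ on $C$, and conversely. Multiplying (6) by $dx_i/x_i$ and summing over $i$ gives

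$$\frac{dF}{\mu}=\sum_i\frac{dx_i}{x_i}=\sum_j\frac{dy_j}{y_j}. \tag{7}$$

The residue of (7) is $-n$ on $D$. At a finite point it is the number of zero coordinates. So the two programs have the same $n$, and the same number of zero coordinates at each finite point of $C$. They therefore have the same $d$, the same vertices and the same $\kappa$. In particular, $\tilde P$ also satisfies Assumptions A.

We next show that each $y_j$ is a multiple of some $x_i$.

*Case $m\ge1$, $d\ge2$.* Consider the affine functions of $x$ that vanish at all vertices with $y_j=0$. This space has a basis with coefficients in $\mathbb K$, and it contains a function equal to $y_j$ on $C$. By Lemma 3(a) for $\tilde P$, each member is a multiple of $y_j$ on $C$. Hence $y_j$ is proportional to an affine function $h(x)$ with coefficients in $\mathbb K$.

By Lemma 3(b) for $\tilde P$, there is a point $q\in C$ where $y_j$ is the only zero coordinate. By (7), exactly one $x_i$ vanishes at $q$. Since $h(q)=0$, Lemma 3(c) for $P$ shows that $h$ is a multiple of $x_i$.

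*Case $m\ge1$, $d=1$.* Apply Lemma 4 to $y_j$.

*Case $m=0$.* The only vertex is the origin, and the two ideals contain no linear forms because $k_0\ge2$. So $y=Lx$ with $L$ invertible. This settles $n=1$. For $n\ge2$, each $y$-axis contains a nonzero stationary point of the restriction of $\tilde f$. The residue of (7) there is $n-1$, so the point lies on an $x$-axis. Thus $L$ maps axes to axes.

In all cases $y_j=s_jx_{\pi(j)}$, where $\pi$ is a permutation because distinct $y_j$ have distinct zero sets. For real positive paths, $s_j>0$. After renaming and rescaling, the two curves coincide in $\mathbb P^n$, and $I=\tilde I$ by Lemma 2(a).

Suppose $m\ge1$. The minors of (5) have degree $\delta=k_0+\dots+k_m$, which exceeds every $k_l$. By symmetry we may assume $\delta\le\tilde\delta$. Each $c_l$ lies in $\tilde I$ and has degree below $\tilde\delta$, so $(c)\subset(\tilde c)$. These ideals are prime and have the same height, so they are equal. The form $\tilde f-f-\gamma x_0^{k_0}$ lies in $I$ and has degree below $\delta$, so it lies in $(c)$. This is (4).

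Suppose $m=0$, and put $g=\tilde f-f-\gamma x_0^{k_0}$. The part of $I$ of degree $k_0$ consists of the forms $\vartheta_wf=\sum_iw_i\vartheta_if$ with $\sum_iw_i=0$. So $g=\vartheta_wf$ for some $w$. Since $\vartheta_i\tilde f=\mu=\vartheta_if$ on $C$, we also have $\vartheta_ig=\vartheta_uf$ for some $u$. Comparing the coefficients of $x_i$ and $x_i^2$ gives $w_i=u_i$ and $4w_i=2u_i$. Hence $w_i=0$ for every $i$, and $g=0$. ■

We now turn to finite records. Define numbers $h_k$ and $N$ by

$$\sum_kh_kt^k=\frac{\prod_{l=1}^m(1-t^{k_l})}{(1-t)^{n+1}},\qquad N=\sum_{l=0}^mh_{k_l}-n-1. \tag{8}$$

For a generic $P$, let $\Gamma$ be the irreducible plane curve traced by $(\mu,dF/d\mu)$ on $C$. Normalize its equation so that one coefficient is one. Let $\mathbb K_\Gamma\subset\mathbb Q(a)$ be the field generated by its coefficients. Transcendence degrees below are over $\mathbb Q$.

**Lemma 5.** *Under Assumptions A, the complex programs of the same format that are equivalent to $P$ form a set of dimension $r-N$, and $\operatorname{trdeg}\mathbb K_\Gamma=N$.*

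*Proof.* Consider the affine space of programs with

$$\tilde c_l\in(c)_{k_l}\quad(l=1,\dots,m),\qquad\tilde f-f\in\mathbb Cx_0^{k_0}+(c)_{k_0}. \tag{9}$$

For such a program, $\tilde c=Uc$, where $U_{ll'}$ is a form of degree $k_l-k_{l'}$. The determinant of $U$ has degree zero, so it is a constant. It is nonzero exactly when $\nabla\tilde c$ has rank $m$ at a chosen center of $P$. In that case $(\tilde c)=(c)$, and the converse is clear. So (4) defines a nonempty open subset of (9), of dimension $1+\sum_{l=0}^m\dim(c)_{k_l}$.

A rescaling that maps one member of this subset to another must permute the finitely many centers at a given $\mu$. Only finitely many rescalings do so, and hence rescaling adds $n$ dimensions. Since $h_k$ is the codimension of $(c)_k$ among forms of degree $k$, the class has dimension $r-N$.

The conjugates of $a$ under automorphisms of $\mathbb C$ fixing $\mathbb K_\Gamma$ are exactly the generic programs of this format with curve $\Gamma$. Their Zariski closure has dimension $r-\operatorname{trdeg}\mathbb K_\Gamma$. By Theorem 1, they are the generic members of the class of $P$. These members are dense in the class, because each of its irreducible components contains a permuted copy of the generic vector $a$. The two dimensions therefore agree. ■

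**Assumptions B.**

(B1) The parameters $\mu_1,\dots,\mu_{N+1}$ are algebraically independent over $\mathbb Q(a)$.

(B2) For each $j$, the number $\varphi_j$ is the value of (3) at some center of $P$ with parameter $\mu_j$.

Assumption (B1) holds for almost every choice of the parameters. Let $\mathbb L_t$ be the algebraic closure of $\mathbb Q(\mu_1,\varphi_1,\dots,\mu_t,\varphi_t)$.

**Lemma 6.** *Under Assumptions A and B, $\operatorname{trdeg}\mathbb L_t=2t$ for $t\le N$. Moreover $\mathbb K_\Gamma\subset\mathbb L_N$ and $\operatorname{trdeg}\mathbb L_{N+1}=2N+1$.*

*Proof.* We first prove the following statement for $t\le N$.

(E) Let $\mathbb L$ be an algebraically closed field that contains $\mu_1,\dots,\mu_t$ and lies in the algebraic closure of $\mathbb Q(a,\mu_1,\dots,\mu_t)$. If $\operatorname{trdeg}\mathbb L<t+N$, then $\mu_{t+1}$ and $\varphi_{t+1}$ are algebraically independent over $\mathbb L$.

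Otherwise, $(\mu_{t+1},\varphi_{t+1})$ lies on an irreducible curve defined over $\mathbb L$. It also lies on $\Gamma$. The common points of two distinct irreducible curves are algebraic over their coefficients, so (B1) forces the two curves to coincide. Then $\mathbb K_\Gamma\subset\mathbb L$, and Lemma 5 gives $\operatorname{trdeg}\mathbb L\ge t+N$. This proves (E).

Applying (E) to $\mathbb L_0,\dots,\mathbb L_{N-1}$ gives the first assertion. Each $\varphi_j$ is algebraic over $\mathbb K_\Gamma(\mu_j)$. Thus $\mathbb L_N$ lies in the algebraic closure of $\mathbb K_\Gamma(\mu_1,\dots,\mu_N)$. Both fields have transcendence degree $2N$, so they are equal. The remaining assertions follow. ■

**Theorem 2.** *Suppose the real program $P$ and its record satisfy Assumptions A and B.*

*(a) Let $\tilde P$ be any real program of the same format, generic or not. If it has centers at $\mu_1,\dots,\mu_{N+1}$ with normalized predicted improvements $\varphi_1,\dots,\varphi_{N+1}$, then it is equivalent to $P$.*

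*(b) Arbitrarily close to $P$, there are inequivalent real programs of the same format that reproduce the first $N-1$ entries of the record.*

*(c) Suppose $N\ge2$, and the path through the first center extends to $\mu\downarrow0$ with a finite limit. Among programs near $P$ that reproduce the first $N-1$ entries, the remaining improvement $G=F(\mu_1)-F(0)$ takes every value in an open interval.*

*Proof.* (a) First let $\tilde P$ be a generic complex program, with curve $\tilde\Gamma$. The field $\mathbb L_N$ lies in the algebraic closure of $\mathbb K_{\tilde\Gamma}(\mu_1,\dots,\mu_N)$, which has transcendence degree at most $2N$. By Lemma 6 these fields are equal, so both $\Gamma$ and $\tilde\Gamma$ are defined over $\mathbb L_N$.

The curves share the point $(\mu_{N+1},\varphi_{N+1})$, and $\mu_{N+1}$ is transcendental over $\mathbb L_N$. Hence $\Gamma=\tilde\Gamma$, and this point is not singular on it. The germs $F'$ and $\tilde F'$ at $\mu_{N+1}$ therefore agree. Theorem 1 gives an equivalence that matches the centers at $\mu_{N+1}$.

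For an arbitrary $\tilde P$ we use a limit. Let $\mathcal Y$ be the variety whose points consist of a complex program of the format, $N+1$ nonzero parameters, and a center for each parameter. The Newton matrices are nonsingular, so $\mathcal Y$ is smooth and each component dominates the space of coefficients and parameters. Let $\psi:\mathcal Y\to\mathbb C^{2N+2}$ assign the record. Let $\mathcal Y_0$ be the component containing the point $u$ given by $\tilde P$. It is defined over $\overline{\mathbb Q}$.

By Lemma 6, applied at a generic point of $\mathcal Y_0$, the image $\psi(\mathcal Y_0)$ has dimension $2N+1$. By Lemma 6 for $P$, the point $\psi(u)$ has transcendence degree $2N+1$. Every component of the fiber over $\psi(u)$ has dimension at least $\dim\mathcal Y_0-2N-1$. A proper subvariety of $\mathcal Y_0$ defined over $\overline{\mathbb Q}$ meets this fiber in smaller dimension, because $\psi(u)$ has that transcendence degree. There are only countably many such subvarieties. Hence $u$ is a Euclidean limit of points in its fiber whose programs are generic.

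Each of these programs is equivalent to $P$ by the first part. Pass to a subsequence with a fixed permutation. The scale factors are ratios of coordinates of the centers at $\mu_{N+1}$, so they converge to positive limits. After the limiting change of variables, $\tilde P$ satisfies the closed conditions (9). Its Newton matrix is nonsingular, so $\nabla\tilde c$ has rank $m$ at the common center. As in Lemma 5, this gives (4).

(b) With the $\mu_j$ fixed, $\varphi_1,\dots,\varphi_{N-1}$ are real analytic algebraic functions of $a$ near $P$. By Lemma 6 they are algebraically independent over $\mathbb Q(\mu_1,\dots,\mu_{N-1})$. Their Jacobian therefore has rank $N-1$ at the generic point $a$. Their level set is a real manifold of dimension $r-N+1$, and by Lemma 5 it is not contained in the class of $P$.

(c) By Lemma 1(b), the Newton matrix is nonsingular at the limit. Thus $G$ is an analytic algebraic function of $(a,\mu_1)$, and $\partial G/\partial\mu_1=\varphi_1$.

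We claim that $G\notin\mathbb L_1$. The number $G$ is transcendental over $\mathbb Q(\mu_1)$, since its derivative $\varphi_1$ is. If $G\in\mathbb L_1$, then $\mathbb L_1$ is the algebraic closure of $\mathbb Q(\mu_1,G)$, and it is closed under $\partial/\partial\mu_1$. All Taylor coefficients of $F'$ at $\mu_1$ then lie in $\mathbb L_1$. Every automorphism fixing $\mathbb L_1$ fixes this branch of $\Gamma$, and hence $\Gamma$. So $\mathbb K_\Gamma\subset\mathbb L_1$, which gives $2\ge N+1$, a contradiction.

Thus $\mathbb L_1(G)$ has transcendence degree three. Apply (E) to the algebraic closure of $\mathbb L_t(G)$ for $t=1,\dots,N-2$. It follows that $\mathbb L_{N-1}(G)$ has transcendence degree $2N-1$. As in (b), the map $a\mapsto(\varphi_1,\dots,\varphi_{N-1},G)$ is a submersion at $P$. ■

**Remark 1.** The entries in (a) may be reordered, so the equivalence can be chosen to match the first centers. Thus $N+1$ entries determine $G$. By (c), no rule computes $G$ exactly from $N-1$ entries.

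The next result removes the need for exact centers and generic parameters, at the price of an infinite record. Put $k=\max_lk_l$, $B=(k+1)^{n+m+1}$ and $\omega=B^2+1$.

**Theorem 3.** *Suppose the real program $P$ satisfies Assumptions A, and let $\tilde P$ be any real program of the same format. Let $\mu_j\downarrow0$. For each program, take primal-dual iterates that converge to a Karush-Kuhn-Tucker point with nonsingular Newton matrix and that satisfy (2) at $\mu_j$ with residual $O(\mu_j^\omega)$. If*

$$f(x^j)-\tilde f(y^j)=\gamma+O(\mu_j^\omega)$$

*for a constant $\gamma$, then the programs are equivalent.*

*Proof.* Nonsingularity gives strict complementarity and a path analytic at $\mu=0$, which consists of centers for small $\mu>0$. It also gives $x^j=x(\mu_j)+O(\mu_j^\omega)$, and similarly for $y^j$. Hence $F-\tilde F-\gamma$ vanishes at zero to order at least $\omega$.

System (6) consists of $n+m$ equations of degree at most $k+1$ in $(x,\lambda,\mu)$. By Bézout's inequality, each path lies on an irreducible curve of degree at most $(k+1)^{n+m}$. The graphs of $F$ and $\tilde F+\gamma$ therefore lie on irreducible plane curves of degree at most $B$. These curves have contact of order greater than $B^2$, so they coincide.

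By Lemma 2(b), this curve has only one branch through $(0,F(0))$. Thus $F=\tilde F+\gamma$ near zero. Choose small positive parameters satisfying (B1), and apply Theorem 2(a). ■

**Remark 2.** Suppose $\mu_j\ge\mu_{j-1}^2$ eventually, as holds for the Fiacco-McCormick update in [2]. By quadratic convergence, $\lceil\log_2\omega\rceil+1$ full Newton steps per stage reach the required accuracy near the solution. This is $O(n\log(k+1))$ steps. The inner tolerance used in [2] has exponent below two and is not covered by Theorem 3.

## Numerical Examples

All calculations in this section are exact.

### Length of an identifying record

For quadratic programs with linear constraints, (8) gives $N=md+d(d+1)/2$. Table 1 lists some small formats.

**Table 1. Number of predicted improvements sufficient in Theorem 2(a)**

| Objective | Equality constraints | $n$ | $N+1$ |
|---|---|---|---|
| Quadratic | None | 2 | 4 |
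| Quadratic | Two linear | 4 | 8 |
| Linear | One quadratic | 3 | 10 |
| Quadratic | One quadratic | 3 | 15 |
| Cubic | Two quadratic | 4 | 47 |

### Failure on conics

Take $f=x_1+2x_2$ and

$$c=x_1^2+x_2^2-4x_1-4x_2+3 .$$

This circle meets the axes at $(1,0)$, $(3,0)$, $(0,1)$ and $(0,3)$. Join these points in different pairs by setting

$$y_1=3x_1+x_2-3,\qquad y_2=x_1+3x_2-3 .$$

Then $y_1y_2=10x_1x_2+3c$. Rewrite the problem in the variables $y$, with bounds $y\ge0$. On the arc leaving the local minimizer $(3,0)$, both $y_j$ are positive and the two barrier functions differ by a constant. The records therefore agree.

The construction persists under small perturbations in any format $(2;k_0;2)$. The four points stay real, and $y_1y_2$ and $x_1x_2$ still have the same divisor on the conic. For a conic format with $n>2$, append the constraints $x_i=1+x_1$ for $i\ge3$ before perturbing, and keep those variables in both programs.

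For a generic perturbation, the two programs are inequivalent. An equivalence, composed with the change from $y$ back to $x$, would induce an automorphism of $C$ that fixes $\mu$ and shifts $F$ by a constant. The shift is zero, because it preserves the finite set of values of $F$ at the zeros of $\mu$. By Lemma 2(b), the automorphism is the identity, so $y_1$ is proportional to some $x_i$. This is impossible, since $y_1$ vanishes at one zero of $x_1$ and one zero of $x_2$, and each vertex has exactly one zero coordinate.

Thus in every format excluded by (A3), almost every program in some open set has an inequivalent partner with the same record.

### A square and a triangle

Assumption (A1) cannot be dropped either. Consider the convex quadratic programs

$$\min\,(x_1+x_3)^2\quad\text{s.t.}\quad x_1+x_2=1,\quad x_3+x_4=1,\quad x\ge0,$$

$$\min\,(y_1+y_3)^2\quad\text{s.t.}\quad y_1+y_2+2y_3=2,\quad y_3+y_4=2,\quad y\ge0 .$$

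The first feasible set is a square and the second is a triangle, so the programs are inequivalent.

On the level $x_1+x_3=t$, the largest value of $x_1x_2x_3x_4$ is $t^2(2-t)^2/16$. On the level $y_1+y_3=t$, put $w=y_3y_4$. Then $y_1y_2=t(2-t)-w$, and $w$ ranges over $(0,t(2-t))$. The largest value of $y_1y_2y_3y_4$ is therefore $t^2(2-t)^2/4$.

Both barrier problems reduce to minimizing $t^2-2\mu\ln(t(2-t))$. Both records are given by

$$F=t^2,\qquad\mu=\frac{t^2(2-t)}{2(1-t)},\qquad0<t<1 .$$

## Conclusions

The quantities that CDC monitors along the central path determine almost every nonlinear polynomial program up to equivalence, in every format except those whose constraints define a conic. Outside those formats, $N+1$ exact predicted improvements at generic barrier parameters identify the program within its format, and $N-1$ do not. For $N\ge2$ and a convergent path, $N-1$ entries do not even fix the remaining improvement.

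These results concern the information in the record. They do not supply an efficient or numerically stable reconstruction method. Genericity refers to all coefficients of the format, so sparse flowsheet models are not covered. Extending the theorems to prescribed sparsity patterns, deciding whether exactly $N$ entries can suffice, and lowering the accuracy required in Theorem 3 are left for future work.

## Literature Cited

1. Wang KX, Shao ZJ, Zhang ZJ, Chen ZQ, Fang XY, Zhou Z, Chen X, Qian JX. Convergence depth control for process system optimization. *Ind Eng Chem Res*. 2007;46:7729–7738.
2. Chen W, Shao Z, Wang K, Chen X, Biegler LT. Convergence depth control for interior point methods. *AIChE J*. 2010. DOI 10.1002/aic.12225.
3. Fiacco AV, McCormick GP. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. New York: Wiley, 1968.
4. Bayer DA, Lagarias JC. The nonlinear geometry of linear programming II. *Trans Amer Math Soc*. 1989;314:527–581.
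5. De Loera JA, Sturmfels B, Vinzant C. The central curve in linear programming. *Found Comput Math*. 2012;12:509–540.
6. Hoşten S, Shankar I, Torres A. The degree of the central curve in semidefinite, linear, and quadratic programming. arXiv:2011.15115.
7. Nie J, Ranestad K. Algebraic degree of polynomial optimization. *SIAM J Optim*. 2009;20:485–502.
8. Catteau T, Glancy B, Holder A, Milkowski A, Renner A, Tasik C, Testa R. Central path art. arXiv:2510.01933.
9. Breiding P, Gesmundo F, Michałek M, Vannieuwenhoven N. Algebraic compressed sensing. *Appl Comput Harmon Anal*. 2023;65:374–406.
10. Hartshorne R. *Algebraic Geometry*. New York: Springer, 1977.
11. Eisenbud D. *Commutative Algebra with a View Toward Algebraic Geometry*. New York: Springer, 1995.
12. Arbarello E, Cornalba M, Griffiths PA, Harris J. *Geometry of Algebraic Curves, Volume I*. New York: Springer, 1985.
13. Harris J. Galois groups of enumerative problems. *Duke Math J*. 1979;46:685–724.
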